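# Almost Everywhere Convergence of a Prediction-Correction Method with Large Time Steps for Symmetric Definite Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

This paper gives a global theory, in exact arithmetic, for prediction-correction methods of the type for which Luo, Lin, and Wu proved local superlinear convergence. First, we take the $B$-weighted predictor treated in their proof and let the time step be an analytic function $\Delta t(r)$ of the residual norm, with $1/\Delta t$ continuous at zero. The method converges to some eigenpair from almost every initial point, for every symmetric definite pencil, if and only if $r^2+\Delta t(r)^{-2}$ is nondecreasing. The steps may be arbitrarily large, and none is rejected. Second, a test on the angle between successive iterates gives cubic convergence to the smallest eigenvalue from every initial point within any prescribed angle $\theta<\pi/2$ of its eigenspace, without information on the spectrum. Finally, for the unweighted predictor and a known bound on the condition number of $B$, a modified multiplier and corrector give convergence to some eigenpair from every initial point, with order at least $3/2$.

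## 1. Introduction

We are concerned with the generalized eigenvalue problem

$$Ax=\lambda Bx, \tag{1}$$

where $A,B\in\mathbb R^{n\times n}$ are symmetric and $B$ is positive definite. Its smallest eigenvalue determines, for instance, the fundamental frequency of a structure. Building on the continuous methods in [2, 3], Luo, Lin, and Wu [1] proposed to compute a predicted point from

$$\bigl(M+\Delta t_k(A-\lambda_kB)\bigr)x_{k+1}^P=Mx_k, \tag{2}$$

to rescale it, and to take its Rayleigh quotient as $\lambda_{k+1}$. Their main result [1, Theorem 2] is local superlinear convergence at a simple smallest eigenvalue. Their algorithm is printed with $M=I$, whereas the recursion in the proof [1, equation (35)] is (2) with $M=B$. We call these the *Euclidean* and the *weighted* predictor. They coincide when $B=I$.

Global results are available at two extremes of the step length. The theory of pseudo-transient continuation [4, 5] covers steps inversely proportional to the residual, known as switched evolution relaxation [6], provided that the initial step is sufficiently small. For infinite steps, the weighted method becomes the Rayleigh quotient iteration (RQI). Parlett and Kahan showed that the residuals of RQI do not increase, and RQI converges from almost every initial point [7–10]. This is the closest earlier result. For large finite steps, however, Rayleigh quotient descent is lost, and the argument for monotone residuals no longer applies.

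Other methods change the iteration. Jiang's modified shifts always give cubic convergence to some eigenpair [11], and trust-region methods enforce descent of the Rayleigh quotient [12]. The methods in [13, 14] steer RQI by information on the location of eigenvalues. Shift-and-invert methods reach an extreme eigenvalue with high probability at a linear rate [15]. Friess et al. [16] add an imaginary shift of size $r$ or $r^2$ to RQI and prove convergence in a neighborhood that shrinks with the eigenvalue gap.

First, we construct a modified energy that decreases for steps of any size. With it we characterize the analytic residual-based time-step laws for which the weighted method converges almost everywhere (Theorem 6). We also treat the step-enlarging rule of [1], with its rejection branch removed, and find its exact rate (Corollary 8). Second, we characterize the laws that select the smallest eigenvalue from a prescribed initial angle for every pencil (Theorem 9). These laws are at most quadratic, and an angle test restores cubic order (Theorem 11). Last, we give a version of the Euclidean method that converges from every initial point (Theorem 14). To our knowledge, these results are new.

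Multiple eigenvalues are allowed throughout, all linear systems are solved exactly, and $\|\cdot\|$ is the Euclidean norm.

## 2. Continuous Dynamical Model

Formula (2) is an implicit Euler step, with frozen multiplier, for the system

$$M\frac{dx}{dt}=-(A-\lambda B)x,\qquad x^TBx=1. \tag{3}$$

In Sections 2–5 we take $M=B$. Write $B=L^TL$, $C=L^{-T}AL^{-1}$, and $y=Lx$. Then (3) is the Rayleigh quotient gradient flow of $C$ on the unit sphere [17]. "Almost every" refers to surface measure on this sphere.

Let $\mu_1<\dots<\mu_m$ be the distinct eigenvalues of $C$, with eigenspaces $\mathcal E_i$ and orthogonal projectors $P_i$. The case $m=1$ is trivial, so we assume $m\ge2$. Put $\omega=\mu_m-\mu_1$ and $g_j=\min_{i\ne j}|\mu_i-\mu_j|$. The weights, Rayleigh quotient, and residual of a unit vector $y$ are

$$w_i(y)=\|P_iy\|^2,\qquad \lambda(y)=\sum_iw_i\mu_i,\qquad r(y)=\Bigl(\sum_iw_i(\mu_i-\lambda)^2\Bigr)^{1/2}. \tag{4}$$

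In the original variables, $r=\|L^{-T}(Ax-\lambda Bx)\|$. For every real $\sigma$,

$$\|(C-\sigma I)y\|^2=r^2+(\lambda-\sigma)^2. \tag{5}$$

If $\phi$ is the angle between $y$ and $\mathcal E_j$, then (4) and (5) give

$$|\lambda-\mu_j|\le\omega\sin^2\phi,\qquad r\le\omega\sin\phi,\qquad r^2+(\lambda-\mu_j)^2\ge g_j|\lambda-\mu_j|. \tag{6}$$

We also use the following form of Cantelli's inequality.

*Property 1.* If the angle $\phi$ between $y$ and $\mathcal E_1$ is less than $\pi/2$, then

$$\lambda-\mu_1\le r\tan\phi. \tag{7}$$

Indeed, the Cauchy–Schwarz inequality gives $\lambda-\mu_1\le\sin\phi\,\|(C-\mu_1I)y\|$. Squaring and using (5) yields (7).

## 3. A Prediction-Correction Method

A *law* is a continuous function $s:[0,\infty)\to[0,\infty)$ that is positive and real analytic on $(0,\infty)$. It prescribes the time step $\Delta t=1/s(r)$. We put

$$D(r)=r^2+s(r)^2,\qquad \sigma(y)=\lambda(y)-s(r(y)), \tag{8}$$

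and call the law *admissible* if $D$ is nondecreasing. Since $D$ is analytic and unbounded, it is then strictly increasing. Every nondecreasing law is admissible. In particular, this covers $\Delta t=c\,r^{-p}$ for all $c>0$ and $p\ge0$.

*Algorithm 1.* Prediction-correction method with law $s$.

*Step 1.* Choose $x_0$ with $x_0^TBx_0=1$.

*Step 2.* For $k=0,1,2,\dots$:

- (a) compute $\lambda_k=x_k^TAx_k$ and $r_k=\|L^{-T}(Ax_k-\lambda_kBx_k)\|$, and stop if $r_k=0$;
- (b) set $s_k=s(r_k)$ and $\Delta t_k=1/s_k$;
- (c) solve (2) with $M=B$; if the matrix is singular, stop and return a null vector, which is an eigenvector for $\lambda_k-s_k$;
- (d) set $x_{k+1}=x_{k+1}^P/\|Lx_{k+1}^P\|$.

A run *converges* if it stops, or if $x_k$ tends to an eigenvector after a suitable choice of signs. Statements about rates refer to infinite runs.

With $\sigma_k=\lambda_k-s_k$, the predictor reads

$$(C-\sigma_kI)y_{k+1}^P=s_ky_k. \tag{9}$$

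Thus $P_iy_k$ is always a multiple of $P_iy_0$, and a run converges whenever one weight tends to $1$.

We record a local estimate, valid for any $s_k>0$. Fix $j$, let $\phi_k$ be the angle between $y_k$ and $\mathcal E_j$, and put $\tau_k=\tan\phi_k$ and $e_k=|\sigma_k-\mu_j|$. If $e_k<g_j$, then (6) and (9) give

$$\frac{e_k}{\omega+e_k}\,\tau_k\le\tau_{k+1}\le\frac{e_k}{g_j-e_k}\,\tau_k,\qquad |e_k-s_k|\le\omega\tau_k^2. \tag{10}$$

The last inequality needs no restriction on $e_k$. Consequently,

$$s_k+\omega\tau_k^2\le g_j/3\quad\Longrightarrow\quad\tau_{k+1}\le\tau_k/2. \tag{11}$$

## 4. Global Convergence Analysis

We start with the argument behind the monotone residuals of RQI [7, 8].

**Lemma 2.** *Let $S$ be symmetric, and let unit vectors $y,z$ satisfy $Sz=\nu y$ with $\nu\ge0$. Then $\nu=\|Sz\|\le\|Sy\|$, and equality implies $Sy=\nu z$.*

*Proof.* Since $z^TSy=\nu$, we have $\|Sy-\nu z\|^2=\|Sy\|^2-\nu^2$. $\square$

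Define the modified energy

$$F(y)=\lambda(y)+\int_1^{r(y)}\frac{t\,dt}{s(t)}. \tag{12}$$

It is continuous from the unit sphere to $[-\infty,\infty)$, and it is finite wherever $s(r(y))>0$.

**Lemma 3.** *Let $s$ be admissible. Let unit vectors $y,z$ satisfy $s(r(y))>0$ and $(C-\sigma(y)I)z=\nu y$ with $\nu\ge0$. Then $F(z)\le F(y)$. Equality implies $w(z)=w(y)$ and*

$$(C-\sigma(y)I)^2y=D(r(y))\,y. \tag{13}$$

*Proof.* Put $S=C-\sigma(y)I$, $a=r(y)$, $b=r(z)$, and $\delta=\lambda(z)-\lambda(y)$. By (5) and Lemma 2,

$$b^2+(\delta+s(a))^2=\|Sz\|^2\le\|Sy\|^2=D(a).$$

Hence

$$\delta\le\sqrt{D(a)-b^2}-s(a)=-\int_a^b\frac{t\,dt}{\sqrt{D(a)-t^2}}. \tag{14}$$

Since $s(t)=\sqrt{D(t)-t^2}$, we obtain

$$F(z)-F(y)\le\int_a^b\left(\frac{t}{\sqrt{D(t)-t^2}}-\frac{t}{\sqrt{D(a)-t^2}}\right)dt. \tag{15}$$

The integrand is negative for $t>a$ and positive for $0<t<a$. The right-hand side is therefore negative, possibly $-\infty$, unless $b=a$. This proves the inequality.

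If $F(z)=F(y)$, then $b=a$ and $\delta=0$, so equality holds in Lemma 2. Thus $Sy=\nu z$ and $\nu^2=D(a)>0$, which gives (13). In particular, $|\mu_i-\sigma(y)|=\nu$ whenever $P_iy\ne0$. Hence $z=Sy/\nu$ has the same weights as $y$. $\square$

**Lemma 4.** *Let $s$ be admissible. The set $W$ of weight vectors of unit solutions of (13) is finite. On every infinite run, $w(y_k)$ tends to a point of $W$.*

*Proof.* Eigenvectors contribute the $m$ vertices of the weight simplex. Any other solution has exactly two nonzero weights, with indices $j<l$, and

$$\sigma=\frac{\mu_j+\mu_l}{2},\qquad D(r)=\frac{(\mu_l-\mu_j)^2}{4}.$$

These equations determine $r$, then $\lambda=\sigma+s(r)$, and then the weights. So $W$ is finite.

By Lemma 3, $F(y_k)$ is nonincreasing. Let $(y,z)$ be a cluster point of $(y_k,y_{k+1})$. Then $F(y)=F(z)$, and passing to the limit in the normalized form of (9) gives $(C-\sigma(y)I)z=\nu y$ with $\nu\ge0$.

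If $s(r(y))>0$, Lemma 3 gives $w(z)=w(y)\in W$. Otherwise $r(y)=0$ and $(C-\sigma(y)I)y=0$. Lemma 2 then places $z$ in the same eigenspace as $y$, with the same conclusion.

Thus all cluster points of $w(y_k)$ lie in a finite set, and $w(y_{k+1})-w(y_k)\to0$. The weights therefore converge. $\square$

It remains to examine limits that are not vertices. Let $\Omega$ be the open simplex of positive weights, with its $(m-1)$-dimensional Lebesgue measure. Wherever $\sigma$ is not an eigenvalue, a step acts on the weights by the map

$$\Psi(w)_i=\frac{w_i(\mu_i-\sigma)^{-2}}{\sum_lw_l(\mu_l-\sigma)^{-2}}. \tag{16}$$

Consider the edge on which only $w_j$ and $w_{j+1}$ are nonzero. Put

$$d=\frac{\mu_{j+1}-\mu_j}{2},\qquad u=\log\frac{w_{j+1}}{w_j},\qquad \ell=\lambda-\frac{\mu_j+\mu_{j+1}}2,\qquad \chi=\ell-s(r).$$

Then $\ell=d\tanh(u/2)$, $r^2=d^2-\ell^2$, and $\chi'(u)=(r^2+\ell rs'(r))/(2d)$. On this edge $\Psi$ becomes

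$$f(u)=u+2\log\left|\frac{d+\chi}{d-\chi}\right|,\qquad f'(u)=1+\frac{2(r^2+\ell rs'(r))}{d^2-\chi^2}. \tag{17}$$

**Lemma 5.** *For every law, the preimage under $\Psi$ of a null subset of $\Omega$ is null.*

*Proof.* Use the coordinates $u_i=\log(w_i/w_1)$, $i\ge2$, and define

$$a_i=w_i\Bigl[\mu_i-\lambda-\frac{s'(r)}{2r}\bigl((\mu_i-\lambda)^2-r^2\bigr)\Bigr],\qquad 1\le i\le m.$$

Then $\partial\sigma/\partial u_i=a_i$ for $i\ge2$, and $\sum_ia_i=0$. The map $\Psi$ adds $2\log|\mu_1-\sigma|-2\log|\mu_i-\sigma|$ to $u_i$. Its derivative is thus a rank-one perturbation of the identity, with determinant

$$J=1+2\sum_{i=1}^m\frac{a_i}{\mu_i-\sigma}. \tag{18}$$

The function $\tilde J=J\prod_i(\mu_i-\sigma)$ is analytic on the connected set $\Omega$. It extends continuously to the open edge with $j=1$, where

$$\tilde J=-\bigl[3r^2-s^2+2\ell(s+rs')\bigr]\prod_{i\ge3}(\mu_i-\sigma). \tag{19}$$

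The product is positive because $\sigma<\lambda<\mu_2$. If $\tilde J$ vanished identically, comparing $\ell$ with $-\ell$ would give both $s=\sqrt3\,r$ and $s+rs'=0$ on $(0,d)$, which is impossible.

Hence $\tilde J$ vanishes only on a null set. The rest of the domain of $\Psi$ is covered by countably many open sets on which $\Psi$ is a diffeomorphism onto its image. The claim follows. $\square$

We can now state the main result.

**Theorem 6.** *For a law $s$, the following are equivalent.*

- (i) *For every symmetric definite pencil, Algorithm 1 converges to an eigenpair from almost every initial point.*
- (ii) *The function $r^2+s(r)^2$ is nondecreasing.*

*If $s(0)=0$, the error angles of every convergent run satisfy $\phi_{k+1}/\phi_k\to0$. If $s(r)=O(r^p)$ as $r\to0$, with $0<p\le2$, then $\phi_{k+1}=O(\phi_k^{1+p})$.*

*Proof.* The rates follow from (6) and (10).

Assume (ii). The weights of a uniformly distributed unit vector have a Dirichlet density on $\Omega$. By Lemma 4, it suffices to fix a point $\bar w\in W$ that is not a vertex and show that the set of points of $\Omega$ whose orbits tend to $\bar w$ is null.

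Suppose that such an orbit exists. The two eigenvalues supporting $\bar w$ must be adjacent. Indeed, an eigenvalue between them would be strictly closer to $\sigma(\bar w)$. By (16), the ratio of its weight to either supporting weight would eventually increase, although this ratio is positive and tends to zero.

Let the two indices be $j$ and $j+1$. Near $\bar w$, use the coordinates

$$\xi=\log\frac{w_{j+1}}{w_j}-\log\frac{\bar w_{j+1}}{\bar w_j},\qquad \zeta_l=\sqrt{w_l/w_j}\quad(l\ne j,j+1).$$

The map extends smoothly to a full neighborhood of the origin in the form

$$\Psi(\xi,\zeta)=\bigl(h(\xi,\zeta),\,Q(\xi,\zeta)\zeta\bigr),\qquad Q=\operatorname{diag}\frac{|\mu_j-\sigma|}{|\mu_l-\sigma|}. \tag{20}$$

Here $h$ is even in each $\zeta_l$, and $\|Q(0,0)\|<1$.

On the edge $\zeta=0$ near $\bar w$, we have $\ell>0$, so $r$ decreases as $\xi$ increases. Moreover, $\chi$ has the sign of $\ell^2-s^2=d^2-D(r)$. Since $D$ is strictly increasing, $\chi$ has the sign of $\xi$. Formula (17) now gives $|h(\xi,0)|\ge|\xi|$ and $h_\xi(0,0)\ge1$. The derivative of $\Psi$ at the origin is block diagonal, with blocks $h_\xi(0,0)$ and $Q(0,0)$.

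Choose $\|Q(0,0)\|<q<q'<1$. By the mean value theorem, there are a ball $U$ about the origin and a constant $K$ with the following properties:

- (a) on $U$, $\|Q\|\le q$ and $|h(\xi,\zeta)|\ge|\xi|-K\|\zeta\|$;
- (b) if the difference of two points of $U$ satisfies $|\Delta\xi|\ge\|\Delta\zeta\|$, then the difference of their images satisfies $|\Delta\xi'|\ge q'|\Delta\xi|\ge\|\Delta\zeta'\|$.

Let $Z$ be the Borel set of points whose orbits stay in $U$ and tend to the origin. Along such an orbit, (a) gives

$$\|\zeta_k\|\le q^k\|\zeta_0\|,\qquad |\xi_k|\le K\sum_{i\ge k}\|\zeta_i\|=O(q^k), \tag{21}$$

where the subscripts now count iterations. If two points of $Z$ have the same $\zeta$, then (b) gives $|\Delta\xi_k|\ge(q')^k|\Delta\xi_0|$. Together with (21), this forces $\Delta\xi_0=0$.

By Fubini's theorem, $Z$ is null. For $m=2$, the variable $\zeta$ is absent and $Z$ is a single point. Every orbit in $\Omega$ that tends to $\bar w$ eventually enters $Z$, so Lemma 5 proves (i).

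Conversely, suppose that (ii) fails. Then $D'$ takes a negative value, and it also takes a positive value because $D$ is unbounded. By continuity, there is $\bar r>0$ with

$$-1<\bar rD'(\bar r)/D(\bar r)<0.$$

Take $B=I$ and $A=\operatorname{diag}(-d,d)$ with $d=\sqrt{D(\bar r)}$. At $\ell=s(\bar r)$ we have $r=\bar r$ and $\chi=0$. By (17), this is a fixed point of $f$ with

$$f'=1+\frac{\bar rD'(\bar r)}{D(\bar r)}\in(0,1). \tag{22}$$

Hence $r_k\to\bar r>0$ for a nonempty open set of initial points, and (i) fails. $\square$

*Remark 7.* Fix a countable family of admissible laws. Outside one null set of initial points, every run that uses laws from this family and changes its law only finitely often converges. Indeed, there are only countably many finite compositions of the corresponding maps $\Psi$. By Lemma 5, each pulls the exceptional sets of Theorem 6 back to null sets.

This remark applies to the time-stepping rule of [1] once its branch for rejecting and shortening a step is removed.

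**Corollary 8.** *Fix $\Delta t_0>0$, $\gamma>1$, and $0<\eta<1$. In Algorithm 1, choose the time steps by*

$$\Delta t_{k+1}=\begin{cases}\gamma\,\Delta t_k,&\text{if }\bigl|1-\|Lx_{k+1}^P\|\bigr|<\eta,\\ \Delta t_k,&\text{otherwise.}\end{cases} \tag{23}$$

*For almost every initial point the run converges to an eigenpair, and, unless it stops,*

$$\log\tan\phi_k=-\tfrac12k^2\log\gamma+O(k). \tag{24}$$

*Proof.* Exclude the null set of Remark 7 for the constant laws $s\equiv\gamma^{-i}/\Delta t_0$, $i\ge0$, and consider an infinite run. If the step were eventually constant, the run would converge, and then

$$\|y_{k+1}^P\|^{-1}=\bigl\|\bigl(I+\Delta t_k(C-\lambda_kI)\bigr)y_{k+1}\bigr\|\to1.$$

This contradicts (23). So the step is enlarged infinitely often, and $s_k=1/\Delta t_k$ tends monotonically to zero.

At each enlargement, (5) and (9) give $r_{k+1}\le s_k/(1-\eta)$. Hence, for some $j$, the hypothesis of (11) holds at some index and therefore at all later ones. By (10) and (11), $\tau_k\to0$ and $\tau_{k+1}/\tau_k\to0$.

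Since $s_{k+1}\ge s_k/\gamma$, it follows that $\tau_k^2/s_k\to0$, and thus $e_k/s_k\to1$. Therefore

$$\|y_{k+1}^P\|=\frac{s_k\cos\phi_k}{e_k\cos\phi_{k+1}}\to1,$$

and all late steps are enlarged. By (10), $\tau_{k+1}/\tau_k$ then lies between two positive multiples of $\gamma^{-k}$. Summing logarithms gives (24). $\square$

## 5. Convergence to the Smallest Eigenvalue

If $s(0)=0$, then (11) shows that every eigenspace attracts a neighborhood of itself. For such laws, the limit in Theorem 6 therefore cannot be $\mu_1$ for almost every initial point. The basin of $\mu_1$ can nevertheless be made as large as desired. In this section, $\phi_0$ is the angle between $y_0$ and $\mathcal E_1$.

**Theorem 9.** *Let $0<\theta<\pi/2$, and let $s$ be a law with $s(0)=0$. Algorithm 1 converges to $\mu_1$ for every symmetric definite pencil and every initial point with $\phi_0<\theta$ if and only if $s(r)\ge r\tan\theta$ for all $r$.*

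*Proof.* Measure angles from $\mathcal E_1$. If $\phi_k<\theta$ and $s_k\ge r_k\tan\theta>0$, then (7) gives $\sigma_k<\mu_1$. Whenever $\sigma_k<\mu_1$, formula (9) yields

$$\tau_{k+1}\le\frac{\mu_1-\sigma_k}{\mu_2-\sigma_k}\,\tau_k\le\frac{s_k}{g_1+s_k}\,\tau_k. \tag{25}$$

The $s_k$ are bounded, so sufficiency follows by induction.

Conversely, let $s(\bar r)<\bar r\tan\phi$ for some $\bar r>0$ and $0<\phi<\theta$. Take $B=I$ and $A=\operatorname{diag}(0,\mu_2,\mu_3)$ with $\mu_3=\bar r/(\sin\phi\cos\phi)$. The vector $y=(\cos\phi,0,\sin\phi)^T$ has residual $\bar r$, and

$$\sigma(y)=\bar r\tan\phi-s(\bar r)\in(0,\mu_3).$$

Let $y_0$ be the normalization of $(\cos\phi,\varepsilon,\sin\phi)^T$. For small $\varepsilon>0$, we have $\phi_0<\theta$ and $\sigma(y_0)\in(0,\mu_3)$ for all $\mu_2\in[0,\mu_3]$. The intermediate value theorem provides $\mu_2\in(0,\mu_3)$ with $\sigma(y_0)=\mu_2$.

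Every initial point close to $y_0$ then either stops at $\mu_2$ or is mapped so close to $\mathcal E_2$ that it converges there by (11). $\square$

The laws in Theorem 9 are at most quadratic. Indeed, (5) and (6) show that $r_k/\tau_k$ is bounded below near convergence, and then (10) bounds $\tau_{k+1}/\tau_k^2$ below. We pass this barrier by trying longer steps and testing their direction.

*Algorithm 10.* Prediction-correction method with an angle test.

*Step 1.* Choose $0<\theta<\pi/2$, $c>0$, and $x_0$ with $x_0^TBx_0=1$.

*Step 2.* Perform Step 2 of Algorithm 1 with the law

$$s_c(r)=\frac{2r^2\tan\theta}{r+c}, \tag{26}$$

subject to one change. When $r_k<c$, accept the prediction only if the matrix in (2) is nonsingular and

$$x_k^TBx_{k+1}^P>\sin\theta\,\|Lx_{k+1}^P\|. \tag{27}$$

If it is not accepted, halve $c$ and predict again from $x_k$. The reduced value of $c$ is kept for later steps.

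**Theorem 11.** *For every symmetric definite pencil and all parameters $\theta$ and $c$, Algorithm 10 has the following properties.*

- (a) *From every initial point, only finitely many predictions are rejected.*
- (b) *From almost every initial point, it converges to an eigenpair. Every convergent run satisfies $\phi_{k+1}=O(\phi_k^3)$.*
- (c) *From every initial point with $\phi_0<\theta$, it converges to the smallest eigenvalue and an associated eigenvector.*

*Proof.* (a) At a fixed index $k$, the halving ends once $c\le r_k$. Suppose that there are infinitely many rejections in total. Then $c\to0$, and $r_k\to0$ along a subsequence.

All trial values satisfy $s_c(r_k)\le2r_k\tan\theta$. By (6) and (11), there is an index $j$ for which $\tau_k\to0$, and every late trial vector is at least as close in angle to $\mathcal E_j$ as $y_k$.

The last inequality of (6) gives $|\lambda_k-\mu_j|\le2r_k^2/g_j$ for large $k$. On the other hand,

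$$\frac{s_c(r_k)}{r_k^2}=\frac{2\tan\theta}{r_k+c}\to\infty.$$

So all late trial shifts lie in $(\mu_j-g_j/3,\mu_j)$. The matrix is then nonsingular, and $P_jy_{k+1}^P$ is a positive multiple of $P_jy_k$. The angle between the vectors $y_k$ and $y_{k+1}^P$ is thus at most $2\phi_k$, which tends to zero. Hence (27) eventually holds at every trial, a contradiction.

(b) The laws (26) are increasing, and only countably many values of $c$ can occur. By (a) and Remark 7, almost every run converges. The final law is $O(r^2)$, so Theorem 6 gives cubic order.

(c) Measure angles from $\mathcal E_1$. Suppose that $\phi_k<\theta$, and consider the final trial at index $k$. If $r_k\ge c$, then $s_k\ge r_k\tan\theta$, and (7) gives $\sigma_k<\mu_1$.

If $r_k<c$, then (27) says that the angle between $y_k$ and $y_{k+1}^P$ is less than $\pi/2-\theta$. Put $v=P_1y_k/\|P_1y_k\|$. The triangle inequality for angles and (9) give

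$$0<v^Ty_{k+1}^P=\frac{s_k\cos\phi_k}{\mu_1-\sigma_k},$$

so again $\sigma_k<\mu_1$. By induction, (25) holds at every step, with $s_k\le2\omega\tan\theta$. Hence $\phi_k\to0$. $\square$

*Remark 12.* A coordinate of a uniformly distributed unit vector has modulus at most $\varepsilon$ with probability at most $\sqrt n\,\varepsilon$. If $Lx_0$ is chosen in this way, Algorithm 10 therefore converges cubically to the smallest eigenvalue with probability at least $1-\sqrt n\cos\theta$. It uses no eigenvalue bound, gap estimate, or inertia count. Taking $\theta$ near $\pi/2$ shortens the early steps, so the transient phase may be longer.

## 6. The Euclidean Predictor

We now take $M=I$, which requires no factorization of $B$. The matrices $A-\lambda B$ need not commute, so the weights no longer describe the iteration. We build the modified energy into the multiplier instead. Iterates in this section have Euclidean norm one.

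Let $\kappa$ be the spectral condition number of $B$. Fix $c>0$ and $0<\alpha<2\sqrt\kappa/(1+\kappa)$; an upper bound on $\kappa$ suffices for this choice. Put $T(\lambda)=A-\lambda B$ and

$$s(R)=\frac{R+\sqrt{cR}}{\alpha},\qquad H(R)=\int_0^R\frac{t\,dt}{s(t)},\qquad G(x,\lambda)=x^TT(\lambda)x+H(\|T(\lambda)x\|). \tag{28}$$

We have $0\le H'\le\alpha<1$. The Kantorovich inequality gives $x^TBx\ge\frac{2\sqrt\kappa}{1+\kappa}\|Bx\|$ for unit $x$. Hence there are constants $b_0,b_1>0$, independent of $x$, such that

$$b_0(\lambda'-\lambda)\le G(x,\lambda)-G(x,\lambda')\le b_1(\lambda'-\lambda)\qquad(\lambda'>\lambda). \tag{29}$$

So $G(x,\cdot)$ has a unique zero $\Lambda(x)$, which depends continuously on $x$. It is at least the Rayleigh quotient of $x$, with equality exactly at eigenvectors. Once $Ax$ and $Bx$ are known, finding it is a scalar problem.

*Algorithm 13.* Euclidean prediction-correction method.

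*Step 1.* Choose $x_0$ with $\|x_0\|=1$.

*Step 2.* For $k=0,1,2,\dots$:

- (a) compute $\lambda_k=\Lambda(x_k)$ and $R_k=\|T(\lambda_k)x_k\|$, and stop if $R_k=0$;
- (b) solve (2) with $M=I$ and $\Delta t_k=1/s(R_k)$, and let $z_k$ be the normalized solution, or a unit null vector if the matrix is singular;
- (c) let $x_{k+1}$ be one of $z_k$ and $(x_k+z_k)/\|x_k+z_k\|$ with the smaller value of $\Lambda$.

**Theorem 14.** *With the parameters above, Algorithm 13 converges to an eigenpair from every initial point. The multipliers decrease strictly, and the distance to the limiting eigenspace tends to zero with order at least $3/2$. If $\lambda_0<\mu_2$, the limiting eigenvalue is $\mu_1$.*

*Proof.* Let $x$ be a unit vector, and put $\lambda=\Lambda(x)$, $T=T(\lambda)$, and $R=\|Tx\|$. Assume that $R>0$. Write $s=s(R)$ and $S=T+sI$, and let $z$ be a unit vector with $Sz=\nu x$, $\nu\ge0$. Since $x^TSx\ge s-R>0$, we have $z\ne-x$. So $v=(x+z)/\|x+z\|$ is defined. We claim that

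$$\min\{\Lambda(z),\Lambda(v)\}<\Lambda(x). \tag{30}$$

The law is increasing, so $H(R')-H(R)\le(R'^2-R^2)/(2s)$ for all $R'\ge0$. Taking $R'=\|Tz\|$ and using $G(x,\lambda)=0$ and Lemma 2, we get

$$G(z,\lambda)\le\frac{\|Sz\|^2-\|Sx\|^2}{2s}\le0. \tag{31}$$

If $G(z,\lambda)<0$, then (30) follows from (29). Otherwise $Sx=\nu z$, and therefore $Tv=-(s-\nu)v$. Since $H(R)>R^2/(2s)$,

$$\nu^2=\|Sx\|^2=R^2-2sH(R)+s^2<s^2.$$

Thus $G(v,\lambda)=-(s-\nu)+H(s-\nu)<0$, which again gives (30).

On an infinite run, $\lambda_k$ therefore decreases strictly to some $\lambda^*\ge\mu_1$. Let $(x,z)$ be a cluster point of $(x_k,z_k)$. If $T(\lambda^*)x\ne0$, then continuity and (30) give $\lambda^*<\lambda^*$. Hence $\lambda^*$ is an eigenvalue, and it equals $\mu_1$ if $\lambda_0<\mu_2$. Moreover, $\varepsilon_k=\|\Pi x_k\|\to0$, where $\Pi$ is the orthogonal projector onto the range of $T^*=T(\lambda^*)$.

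For the rate, let $\asymp$ denote two-sided bounds with positive constants. For unit $x$ with $\|\Pi x\|$ small, we have $\|T^*x\|\asymp\|\Pi x\|$ and $x^TT^*x=O(\|\Pi x\|^2)$. Since $H(R)\asymp R^{3/2}$ near zero, (29) gives

$$\Lambda(x)-\lambda^*\asymp\|\Pi x\|^{3/2}. \tag{32}$$

So $\delta_k=\lambda_k-\lambda^*\asymp\varepsilon_k^{3/2}$, $R_k\asymp\varepsilon_k$, and $s_k=s(R_k)\asymp\varepsilon_k^{1/2}$. The predictor reads

$$(T^*+s_kI)x_{k+1}^P=s_kx_k+\delta_kBx_{k+1}^P. \tag{33}$$

For large $k$, $\|(T^*+s_kI)^{-1}\|=1/s_k$ and $\delta_k/s_k=O(\varepsilon_k)$. The system is then nonsingular, and $\|x_{k+1}^P\|\le2$. Projecting (33) gives

$$(I-\Pi)(x_{k+1}^P-x_k)=O(\varepsilon_k),\qquad \Pi x_{k+1}^P=O(s_k\varepsilon_k+\delta_k)=O(\varepsilon_k^{3/2}).$$

Since $\Lambda(x_{k+1})\le\Lambda(z_k)$, relation (32) yields $\varepsilon_{k+1}=O(\varepsilon_k^{3/2})$. Finally, $\|x_{k+1}-x_k\|=O(\varepsilon_k)$ is summable, so $x_k$ converges. $\square$

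## 7. Examples

The following examples can be checked by hand.

*Example 15.* Let $A=\operatorname{diag}(-1,1)$, $B=I$, and $s(r)=r/2$. From $x_0=(1,3)^T/\sqrt{10}$, Algorithm 1 produces $x_1=(-1,9)^T/\sqrt{82}$. The Rayleigh quotient rises from $4/5$ to $40/41$, so the usual descent argument does not apply. The quantity $\lambda+2r$, which is $F$ up to a constant, falls from $2$ to $58/41$.

*Example 16.* The law $s(r)=8r/(1+r^2)$ is locally quadratic at every eigenvector. It is not admissible, since $D(2)=14.24$ and $D'(2)=-2.144$. Take $B=I$ and $A=\sqrt{14.24}\operatorname{diag}(-1,1)$. By (22), $r_k\to2$ on an open set of initial points. Thus local superlinear convergence does not imply the global conclusion of Theorem 6.

*Example 17.* Let

$$A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.$$

The smallest eigenvalue has eigenvector $(1,0)^T$. Apply the Euclidean predictor to $(1,e)^T$, $0<e\le1/4$, with the Rayleigh quotient $\lambda=e^2/(1+e+e^2)$ and any step $1/s>0$ for which it is defined. The result is proportional to $(1,e_+)^T$, where

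$$e_+=\frac{se+\lambda(1/2-e)}{s+1-\lambda+\lambda e/2}. \tag{34}$$

This is a weighted mean of $e$ and a number in $[e^2/6,e^2]$, so $e^2/6\le e_+\le e$. No sequence of positive steps gives an order above two. The cubic rate suggested in [1, Remark 3] therefore holds for the weighted predictor but not, in general, for the printed one.

## 8. Conclusions

For the weighted predictor and analytic residual-based laws, monotonicity of $r^2+\Delta t(r)^{-2}$ is necessary and sufficient for almost everywhere convergence on all symmetric definite pencils. The proof rests on the modified energy (12), which carries the Parlett–Kahan theory from infinite steps to finite steps of any size. An angle test adds cubic convergence to the smallest eigenvalue from any prescribed initial angle below $\pi/2$.

Two questions about the algorithm of [1] in its original form are not settled here. Corollary 8 does not cover its rejection branch, and Theorem 14 uses a different multiplier, corrector, and step rule. The effect of inexact linear solves on the energy inequality also remains to be studied.
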